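\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{{\bf C}}
\newcommand{\F}{{\bf F}}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\title{\bf Perfect $b$-Symbol Metric Codes of Large Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen asked in 2022 for the classification of perfect codes in the symbol-pair and $b$-symbol metrics. Fix a finite field $\F_q$ and an integer $b\geq 2$. We prove that a perfect $b$-symbol metric code over $\F_q$, linear or not, of sufficiently large radius $r$ has $r$ divisible by $b$, and that its length $n$ satisfies $n/r^{b+1}\to\infty$ as $r\to\infty$. We deduce that among the perfect codes of radius greater than $b$, only finitely many have a radius not divisible by $b$, and only finitely many are cyclic or constacyclic. Moreover only $O(X^{2/(b+1)}\log X)$ lengths $n\leq X$ admit a perfect code of radius greater than $b$. The bounds depend on $q$ and $b$ and are not explicit. The proof shows that, for the excluded parameters of large radius, the zeros of the Lloyd function of the $b$-symbol metric cannot carry the dual distribution of a perfect code.
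\end{abstract}

\section{Introduction}

Let $d_H$ denote the Hamming distance on $\F_q^n$. A code is perfect in this metric if the balls of some radius around its codewords partition the space. Over finite fields the nontrivial perfect codes have the parameters of the Hamming and Golay codes, see \cite{Lint,Tie}. An essential tool is the theorem of Lloyd \cite{Lloyd,Delsarte}, by which a certain Krawtchouk polynomial must have integer zeros. Bannai \cite{Bannai} and Best \cite{Best} treated arbitrary alphabets by an asymptotic study of these zeros. We refer to \cite{Bennett} for the present state of this problem, and to \cite{SWS} for recent nonexistence results in other metrics.

The pair metric was introduced by Cassuto and Blaum \cite{CB} for channels which read overlapping pairs of symbols, and was extended to $b$ symbols by Yaakobi, Bruck and Siegel \cite{YBS}. Index the coordinates by $\Z_n$. For $S\subset\Z_n$ let $N(S)$ be the set of all $i$ such that the window $\{i,i+1,\ldots,i+b-1\}$ meets $S$, and put $\|S\|=|N(S)|$. The $b$-symbol weight and distance are
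$$wt_b({\bf x})=\|\supp({\bf x})\|,\qquad d_b({\bf x},{\bf y})=wt_b({\bf x}-{\bf y}).$$
We call a code $\C\subset\F_q^n$ with at least two codewords {\em $r$-perfect}, or perfect of radius $r$, if the $b$-symbol balls of radius $r$ around its codewords partition $\F_q^n$. In \cite{Chen} a code is called perfect if its covering radius is $r=\lfloor (d_b(\C)-1)/2\rfloor$. Such a code is $r$-perfect, so our results hold for that definition too. For $r<b$ the only $r$-perfect code is the whole space. For $r=b<n$ the balls are the Hamming balls of radius one. The problem is therefore about $r>b$.

Chen \cite{Chen} proved that no perfect symbol-pair code has $q^k$ codewords and pair-distance $7$, and that no perfect code has $b\geq (n+1)/2$. He also excluded some families of cyclic, constacyclic and algebraic-geometric codes. He asked for the classification when $b=2$ or $3$, and in particular whether a perfect symbol-pair code can have pair-distance at least $9$. Johnson and linear programming bounds for these metrics are given in \cite{EGY,VPS}. We know of no earlier result which, for fixed $q$ and $b$, excludes infinitely many radii at all lengths.

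In this paper $q$ and $b\geq2$ are fixed, and constants may depend on them. Our main result is Theorem 5.1. It says that for every $K>0$, an $r$-perfect code of sufficiently large radius satisfies
$$b\mid r\qquad\mbox{and}\qquad n\geq Kr^{b+1}.$$
Together with a finiteness theorem for each fixed radius, this shows that only finitely many perfect codes have a radius $r>b$ not divisible by $b$ (Corollary 5.1). It also shows that almost no length admits a perfect code of radius $r>b$ (Corollary 5.2). For cyclic and constacyclic codes we treat the multiples of $b$ as well, and prove that only finitely many of them are perfect of radius $r>b$ (Theorem 5.2). This is not a complete classification. We do not determine the finitely many exceptions, and for general codes the case where $b\mid r$ and $n$ is much larger than $r^{b+1}$ remains open.

The Lloyd function of the $b$-symbol metric depends on a subset of $\Z_n$, and not only on its size. We use the shape of its zero set instead of the integrality of its zeros. Section 2 contains the elementary restrictions. In Section 3 we describe the zero set, and find that it has a dislocation when $n=O(r^{b+1})$. In Section 4 we prove an equidistribution theorem for the dual distribution of a code. In Section 5 the two descriptions are compared.

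\section{Elementary restrictions on perfect codes}

Throughout, $p$ is the characteristic of $\F_q$, $a=q-1$, and
$$r=bt+s,\qquad 0\leq s<b.$$
The letters $c$ and $C$ denote positive constants which may change from line to line, and $[z^j]$ extracts a coefficient. An $r$-perfect code has $n>r$, and the volume $V(n,r)$ of its balls is a power of $p$. The first formula below is standard, see \cite{CB} for $b=2$.

{\bf Proposition 2.1.} {\em Let $F(z)=az^b/(1-a(z+\cdots+z^b))$. For $n>r$,
\begin{equation}\label{vol}
V(n,r)=1+\sum_{k=1}^{t}\sum_{j\leq r}\frac nk\binom{n-j-1}{k-1}[z^j]F(z)^k .
\end{equation}
If $n/t^{b+1}\to\infty$, then $V(n,bt)=(1+o(1))\binom nt a^t$.}

{\bf Proof.} If $0<\|S\|=j<n$, then $N(S)$ consists of $k\geq1$ maximal arcs, separated by $k$ gaps of total length $n-j$. Each arc comes from a string whose successive nonzero symbols are at distance at most $b$. The series $F$ counts these strings by the length of the arc. This gives (\ref{vol}).

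For $r=bt$ the term $k=t$ is $(1+O(t^2/n))\binom nt a^t$. Since $[z^{b+j}]F\leq aq^j$, the term $k=t-i$ is at most $\binom nk a^kq^{bi}\binom{k+bi}{bi}\leq (Ct^{b+1}/n)^i\binom nt a^t$. The second assertion follows.

The next result rests on Siegel's theorem \cite{Siegel}: if an integer polynomial has at least two distinct complex roots, then the greatest prime factor of its value at $n$ tends to infinity with $n$. Shapiro and Slotnick \cite{SS} used it in this way for the Hamming metric.

{\bf Theorem 2.1.} {\em For each $r>b$ there are only finitely many $r$-perfect codes over $\F_q$.}

{\bf Proof.} For $b\leq r<2b$, formula (\ref{vol}) gives $V(n,r)=1+naq^{r-b}$. This is not a power of $p$ when $r>b$. So let $t\geq2$. Then $V(n,r)$ is a polynomial in $n$ of degree $t$, with constant term $1$ and leading coefficient $a^tN_0/t!$, where
$$N_0=[z^s]\,(1-z)^{-1}\bigl(1-a(z+\cdots+z^b)\bigr)^{-t}\equiv1\pmod a .$$
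By Siegel's theorem we may assume that $V(n,r)=(1+\kappa n)^t$. The number $\kappa$ is rational, hence an integer, and $t!\,\kappa^t=a^tN_0$. The exponent of a prime $p'\leq t$ in $t!$ lies strictly between $0$ and $t$. Therefore no such prime divides $a$. In particular $q$ is even.

If $t=2$, then $N_0=(s+1)q^s-sq^{s-1}$. For $s\leq1$ this is odd, which contradicts $2\kappa^2=a^2N_0$. For $s\geq2$ it is divisible by $4$. Then $\kappa$ is even, and $V(n,r)$ is not a power of $2$.

If $t\geq3$, choose an odd prime $p'$ with $t/2<p'\leq t$, so that $b\leq r'=\lfloor r/p'\rfloor<2b$. Let $n'$ be large and prime to $p'$. Counting the words fixed by a cyclic shift of order $p'$ gives
$$1\equiv V(p'n',r)\equiv V(n',r')=1+n'aq^{r'-b}\pmod{p'}.$$
Hence $p'\mid a$, a contradiction.

The following argument is modelled on the proof of the Tits inequality for Steiner systems \cite{Tits}.

{\bf Proposition 2.2.} {\em An $r$-perfect code has length $n\geq cr^2$.}

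{\bf Proof.} We may assume that $r$ is large and ${\bf 0}\in\C$. Let $S$ be the support of the difference of two distinct codewords. Some initial part $S'=S\cap\{1,\ldots,j\}$ has $r-b<\|S'\|\leq r$. As the balls are disjoint, $\|S\setminus S'\|>r$. At most $2b$ windows meet both parts, so $n\geq d_b(\C)>2r-3b$.

Take a word with support $I=\{1,\ldots,r\}$. It lies in the ball of a codeword ${\bf c}'\neq{\bf 0}$, at distance at least $r-O(1)$ from ${\bf c}'$. Changing a symbol in a window where the word agrees with ${\bf c}'$ increases this distance by at least $1$ and at most $b$. After $O(1)$ such changes we obtain a word ${\bf x}$ with $r-b<d_b({\bf x},{\bf c}')\leq r$. All other codewords are at distance more than $r$ from ${\bf x}$, and $wt_b({\bf x})\leq r+O(1)$.

Put $N_{\bf c}=N(\supp({\bf x}-{\bf c}))$. Let $\mathcal A$ consist of ${\bf 0}$ and the codewords within distance $r+b$ of ${\bf x}$. For distinct ${\bf c}_1,{\bf c}_2\in\mathcal A$,
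$$|N_{{\bf c}_1}\cap N_{{\bf c}_2}|\leq |N_{{\bf c}_1}|+|N_{{\bf c}_2}|-d_b(\C)=O(1).$$
For all but $O(1)$ positions $i\in I$ the symbols $x_{i-1},x_i,x_{i+1}$ are nonzero. Replacing $x_i$ by $0$ then leaves the $b$-symbol weight unchanged, so the new word lies in the ball of some ${\bf c}\in\mathcal A\setminus\{{\bf 0}\}$. The set $N_{\bf c}$ meets $N(\{i\})\subset N_{\bf 0}$, since otherwise the new word would be at distance $|N_{\bf c}|+b>r$ from ${\bf c}$. Thus each ${\bf c}$ serves $O(1)$ positions, and $|\mathcal A|\geq cr$. The sets $N_{\bf c}$ have more than $r-b$ elements and bounded pairwise intersections. For a small constant $c'>0$, any $\lfloor c'r\rfloor$ of them therefore cover at least $cr^2$ points.

For $T\subset\Z_n$ define $y_i(T)=a$ if $i\notin T$ and $y_i(T)=-1$ if $i\in T$. Put $y_S=\prod_{i\in S}y_i$. Since $y_i^2=(a-1)y_i+a$, the $y_S$ with $|S|\leq m$ span the polynomials of degree at most $m$ in the $y_i$. Let $\gamma$ be the distribution under which each $i$ belongs to $T$ independently with probability $a/q$. Then $\E_\gamma y_i=0$ and $\E_\gamma y_i^2=a$. The {\em Lloyd function} is
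$$L(T)=\sum_{\|S\|\leq r}y_S(T).$$
We use the dual distribution of Delsarte \cite{Delsarte}, refined by supports.

{\bf Proposition 2.3.} {\em For an $r$-perfect code $\C$ there is a probability measure $\mu$ on the subsets of $\Z_n$ such that
\begin{equation}\label{dual}
\E_\mu y_S=|\C|^{-1}\,|\{({\bf c},{\bf c}')\in\C^2:\supp({\bf c}-{\bf c}')=S\}| .
\end{equation}
We have $\E_\mu=\E_\gamma$ on polynomials of degree at most $2t$. If $T\neq\emptyset$ and $\mu(T)>0$, then $L(T)=0$.}

{\bf Proof.} Let $\chi_{\bf u}$, ${\bf u}\in\F_q^n$, be the additive characters, and put
$$\mu(T)=\frac1{q^n|\C|}\sum_{\supp({\bf u})=T}\Bigl|\sum_{{\bf c}\in\C}\chi_{\bf u}({\bf c})\Bigr|^2 .$$
The sum of $\chi_{\bf u}$ over the words with support $S$ is $y_S(\supp({\bf u}))$, so Fourier inversion gives (\ref{dual}). A $b$-symbol ball of radius $r$ contains the Hamming ball of radius $t$. Hence $d_H(\C)>2t$, which gives the second assertion. The last assertion is the Fourier transform of the partition of $\F_q^n$ into balls.

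\section{The Lloyd function in the $b$-symbol metric}

In Sections 3 and 4 we consider a sequence of pairs $(n,r)$ with $r\to\infty$, $n\geq cr^2$ and $s$ constant. All limits are taken along this sequence. Set
$$\rho=\Bigl(\frac{t}{a(n-t)}\Bigr)^{1/(2b)},\qquad \lambda=a\sqrt n\,\rho^{b+1}.$$
Then
\begin{equation}\label{scales}
\rho\to0,\qquad \lambda\asymp\rho\sqrt t,\qquad \lambda^{2b}\asymp t^{b+1}/n,\qquad n=O(\rho^{-4b}).
\end{equation}
We assume that $\lambda$ has a limit in $[0,\infty]$. Put $\ell=\lambda$ if this limit is $\infty$, and $\ell=1$ otherwise. Put $\Lambda=\ell^2$, so that $\Lambda=o(t)$.

Let $D=5bq$. A {\em shape} is a set $S$ with $0\in S\subset\{0,\ldots,D-1\}$. There are $d=2^{D-1}$ shapes. Define $Y_S=\sum_{i\in\Z_n}y_{S+i}$ and $A=Y_{\{0\}}=an-q|T|$. To $T$ we attach the vector $v=(v_0,v')\in\R^d$ with coordinates
$$v_0=\frac{A-(a-1)t}{2\sqrt{at(n-t)}},\qquad v_S=\frac{Y_S}{\ell\sqrt{na^{|S|}}}\quad(|S|\geq2).$$
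We write $v_1$ for $v_{\{0,1\}}$. On $\Omega=(-1,1)\times\R^{d-1}$ we put $v_0=\cos\varphi$ with $0<\varphi<\pi$. The estimates of this section are uniform for $v$ in a compact subset of $\Omega$. They involve only the shapes contained in $\{0,\ldots,5b-1\}$.

Let $Z_0(w)=\prod_i(1+wy_i)=(1+aw)^{n-|T|}(1-w)^{|T|}$. Its coefficients $K_k$ are the Krawtchouk polynomials. Put $\sigma_k^2=\binom nk a^k$. The polynomials $\hK_k=K_k/\sigma_k$ are orthonormal for $\gamma$, and for $k\leq t$ they satisfy
\begin{equation}\label{rec}
v_0\hK_k=\alpha_{k+1}\hK_{k+1}+\delta_k\hK_k+\alpha_k\hK_{k-1},\quad \alpha_k=\frac12\sqrt{\frac{k(n-k+1)}{t(n-t)}},\quad\delta_k=o(1).
\end{equation}

We use the saddle point method \cite[Chapter 5]{dB} in the following form. Suppose that $f/t$ converges uniformly on an annulus around the unit circle. Suppose that the real part of the limit is maximal on the circle at finitely many points, each a nondegenerate maximum and a critical point. Move the circle so that it passes through the nearby critical points $\zeta$ of $f$. Then, for uniformly bounded analytic $g$, the integral of $e^fg$ is the sum of the usual Gaussian terms, with an error $o(|e^{f(\zeta)}|/\sqrt t)$ for each $\zeta$.

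{\bf Proposition 3.1.} {\em There are smooth real functions $E>0$ and $\Phi$ of $v_0$, depending on $(n,r)$, with the following properties.

(a) If $g(\tau)$ has real coefficients and is analytic and uniformly bounded on $|\tau|\leq2$, then
$$[w^t]\,Z_0(w)g(w/\rho^b)=\sigma_tE\bigl(\re(e^{i\Phi}g(e^{i\varphi}))+o(1)\bigr).$$

(b) $d\Phi/dv_0=(2+o(1))t\sin\varphi$. If $\gamma_{|T|}$ is the $\gamma$-probability of the size $|T|$, then $E^2\gamma_{|T|}=(c+o(1))/(\sqrt{nt}\,\sin\varphi)$.

(c) If $0\leq t-k=O(\Lambda)$, then for a real function $\Phi_k$ of $v_0$,
$$\hK_k=E(\cos\Phi_k+o(1)),\qquad \hK_{k-1}=E(\cos(\Phi_k+\varphi)+o(1)).$$
On any range $\varphi-\varphi^*=O(1/\Lambda)$ we have $\Phi_k=\Phi+(t-k)(\varphi-\varphi^*)+\theta_k+o(1)$, where $\theta_k$ does not depend on $\varphi$.}

{\bf Proof.} Let $k=(1+o(1))t$ and $f_k(w)=\log Z_0(w)-k\log w$, where $|T|$ is regarded as an affine function of the real variable $v_0$. Then
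$$t^{-1}\bigl(f_k(\rho^b\tau)+k\log\rho^b\bigr)\longrightarrow 2v_0\tau-\tau^2/2-\log\tau .$$
At $\tau=e^{i\vartheta}$ the real part of the limit is a constant minus $(\cos\vartheta-v_0)^2$. It is maximal at $e^{\pm i\varphi}$, and these are critical points. The critical points $w_k,\overline{w}_k$ of $f_k$ are the roots of $a(n-k)w^2-(A-(a-1)k)w+k$. Evaluating this quadratic at $0$, $1$ and $-1/a$ gives
$$|w_k|^2=\frac k{a(n-k)},\quad |1-w_k|^2=\frac{q|T|}{a(n-k)},\quad |1+aw_k|^2=\frac{q(n-|T|)}{n-k}.$$
Stirling's formula now shows that
\begin{equation}\label{stir}
|e^{f_k(w_k)}|^2\,\gamma_{|T|}/\sigma_k^2=(1+o(1))\,q\sqrt{k/(an)} .
\end{equation}
Let $\varphi_k=\arg w_k\in(0,\pi)$, so that $w_t=\rho^be^{i\varphi}$. Define
$$E_ke^{i\Phi_k}=2\sigma_k^{-1}e^{f_k(w_k)}\bigl(2\pi t(1-e^{2i\varphi})\bigr)^{-1/2},\qquad E=E_t,\quad\Phi=\Phi_t .$$
By (\ref{stir}) we have $E_k=(1+o(1))E$ and the second part of (b). The saddle point method gives (a) and the two formulas in (c). For the second formula use $K_{k-1}=[w^k]wZ_0(w)$ and $\sigma_{k-1}/\sigma_k=(1+o(1))|w_k|$.

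Since $w_k$ is critical, the derivative of $f_t(w_t)$ in $v_0$ is $(2+o(1))te^{i\varphi}$, which completes (b). Likewise the derivative of $f_k(w_k)$ in $k$ is $-\log w_k$, so $\Phi_k-\Phi=\int_k^t\varphi_x\,dx$. Finally $\cos\varphi_x$ is an affine function of $v_0$ which tends to $v_0$. Hence $d\varphi_x/d\varphi=1+o(1)$, and the last assertion follows.

Let $Z(z)=\sum_Sz^{\|S\|}y_S$, so that $L=[z^r]Z(z)/(1-z)$.

{\bf Proposition 3.2.} {\em For $|\zeta|\leq2$ we have $Z(\rho\zeta)/(1-\rho\zeta)=Z_0(\rho^b\zeta^b)e^{\Psi(\zeta)}$, where
$$\Psi(\zeta)=\lambda\ell v_1\zeta^{b+1}+\beta\lambda^2\zeta^{2b+2}+\sum_{j\geq1}\epsilon_j\zeta^j,$$
$\beta$ is a real constant and the $\epsilon_j$ are real. For $j\leq5b$, $\epsilon_j$ is an affine function of $v$ of size $O(\rho\Lambda)$. Moreover $\sum_{j>5b}2^j|\epsilon_j|=O(\rho^{b+1})$. If $\lambda\to0$, then $\epsilon_j=o(\lambda^{j'})$, where $j'\in\{1,\ldots,b\}$ and $j'\equiv j\pmod b$.}

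{\bf Proof.} Call $S$ and $S'$ compatible if $N(S)\cap N(S')=\emptyset$. Call a nonempty set a polymer if it is not a union of two compatible nonempty sets. Then $Z$ is the partition function of the polymers with weights $\pi(S)=z^{\|S\|}y_S$. For a polymer, $N(S)$ is an arc or the whole cycle. Hence, for $|z|$ below a constant and each $i$,
$$\sum_{S:\,i\in N(S)}|\pi(S)|e^{\|S\|}\leq\sum_{j\geq1}j(eq|z|)^j\leq1 .$$
So the sum of $|\pi(S')|e^{\|S'\|}$ over the polymers $S'$ incompatible with $S$ is at most $\|S\|$. Under this condition the theorem of Koteck\'y and Preiss \cite{KP} says that $Z\neq0$, that the cluster expansion
$$\log Z=\sum_S\pi(S)-\frac12\sum_{S,S'\ {\rm incompatible}}\pi(S)\pi(S')+\cdots$$
converges, and that the clusters incompatible with $S$ contribute at most $\|S\|$ in absolute value. Thus $|\log Z|=O(n)$. By Cauchy's inequality,
$$B_j=[z^j]\bigl(\log Z(z)-\log Z_0(z^b)\bigr)$$
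satisfies $|B_j|\leq nC^j$. With (\ref{scales}) this gives the bound for $j>5b$.

A cluster of order $j$ in $z$ lies in an arc of length at most $j$. Hence for $j\leq5b$ and large $n$, $B_j$ is a linear combination of $n$ and the $Y_S$ with constant real coefficients. Clusters of three or more polymers have order at least $3b\geq2b+2$. From the two sums displayed above we read off that $B_j=0$ for $j\leq b$ and $B_{b+1}=Y_{\{0,1\}}$. The term $-\frac12z^{2b}\sum y_i^2$ also occurs in $\log Z_0(z^b)$ and cancels. Therefore $A$ occurs in $B_j$ only for $j\geq2b+1$, and $n$ only for $j\geq2b+2$. Let $\beta a^2$ be the coefficient of $n$ in $B_{2b+2}$.

Besides the term $\rho^j/j$ from $1/(1-z)$, the contributions to $\epsilon_j$ are
$$\begin{array}{lll}
O(\ell\lambda\rho^{j-b-1})&\mbox{from }Y_S,\ |S|\geq2,& j\geq b+2,\\
O(\lambda^2\rho^{j-b-2})&\mbox{from }A,& j\geq 2b+1,\\
O(\lambda^2\rho^{j-2b-2})&\mbox{from }n,& j\geq 2b+3.
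\end{array}$$
Each contains a factor $\rho$, and has total degree at least $j'$ in $\lambda$ and $\rho$. Since $\lambda=O(\ell)$ and $\rho=o(\lambda)$, the assertions follow.

Define $g$ by letting $\zeta^sg(\zeta^b)$ be the part of $e^{\Psi(\zeta)}$ with exponents congruent to $s$ modulo $b$. Then
\begin{equation}\label{Lg}
L=\rho^{-s}[w^t]\,Z_0(w)g(w/\rho^b).
\end{equation}
Define polynomials $h_k$ of degree $k$ by $\sum_kh_k(x)u^k=\exp(xu+\beta u^2)$.

{\bf Theorem 3.1.} {\em Suppose that $\lambda\to0$. Then
$$\begin{array}{ll}
L=\sigma_t(\lambda/\rho)^sE\bigl(h_s(v_1)\cos(\Phi+s\varphi)+o(1)\bigr)&\mbox{if }s\geq1,\\[2pt]
L=K_t+\sigma_t\lambda^bE\bigl(h_b(v_1)\cos(\Phi+(b+1)\varphi)+o(1)\bigr)&\mbox{if }s=0.
\end{array}$$}

{\bf Proof.} Here $\Psi=O(\lambda)$. With an error $o(\lambda^b)$ we may discard the terms of $\Psi$ with $j>5b$ and expand $e^\Psi$ to order $b$. A product of terms with exponents $j_1,j_2,\ldots$ is $O(\lambda^{j_1'+j_2'+\cdots})$, and it is of smaller order if it contains some $\epsilon_j$. Hence, uniformly on $|\tau|\leq2$,
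$$g(\tau)=\lambda^s(h_s(v_1)\tau^s+o(1))\quad(s\geq1),\qquad g(\tau)=1+\lambda^b(h_b(v_1)\tau^{b+1}+o(1))\quad(s=0).$$
Now apply Proposition 3.1(a) to (\ref{Lg}).

A zero of a smooth complex function of two real variables is {\em nondegenerate} if the real differential at that point is invertible. The argument of the function winds once around such a zero. This is the dislocation mentioned in the introduction.

{\bf Theorem 3.2.} {\em Suppose that the limit of $\lambda$ is not $0$. There are points $v^*$ converging to a point of $\Omega$, real numbers $\theta$ depending on $(n,r)$, a neighbourhood $\mathcal O$ of $0$ in $\R^d$, and a fixed smooth function $H(\eta_0,\eta_1)$ with a nondegenerate zero at the origin, such that
$$\re\bigl(e^{i(\Phi+\theta)}H(\eta_0,\eta_1)\bigr)\longrightarrow0$$
uniformly over all $T$ with $L(T)=0$ and $\eta=\Lambda(v-v^*)\in\mathcal O$.}

{\bf Proof.} Let $\varphi$ be close to $\pi/(b+1)$, and put $\alpha=((b+1)\varphi-\pi)/b$. The $b$-th roots of $e^{i\varphi}$ can be labelled $\zeta_\omega$, where $\omega^b=-1$, so that $\zeta_\omega^{b+1}=u_\omega=\omega e^{i\alpha}$. We use the labels $+$ and $-$ for $\omega_\pm=e^{\pm i\pi/b}$, the two values of $\omega$ with the largest real part.

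First suppose that $\lambda\to\lambda_0<\infty$. By Proposition 3.2, $g$ is bounded and $g(e^{i\varphi})$ tends to
$$G(\alpha,v_1)=\frac1b\sum_\omega\zeta_\omega^{-s}\exp(\lambda_0v_1u_\omega+\beta\lambda_0^2u_\omega^2).$$
By (\ref{Lg}) and Proposition 3.1(a), it suffices to find a nondegenerate zero of $G$ with $\alpha$ small. At $(0,\xi)$ the ratio of the terms $+$ and $-$ is $\exp(2i\lambda_0\xi\sin(\pi/b))$ times a constant of modulus one. Let $\xi\to\infty$ through values at which this ratio is $-1$. Divide $G(y/\xi,\xi+x)$ by the value of the term $+$ at $(0,\xi)$. The quotient converges, with its derivatives and locally uniformly in $(x,y)$, to
$$e^{\lambda_0\omega_+(x+iy)}-e^{\lambda_0\omega_-(x+iy)} .$$
This function has a nondegenerate zero at the origin. By the inverse function theorem, $G$ has one for large $\xi$.

Now suppose that $\lambda\to\infty$. We apply the saddle point method to Cauchy's integral for $L$ in the variable $\zeta=z/\rho$. The terms of $\Psi$ with $j>5b$ give a factor $1+o(1)$. The other terms are $O(\Lambda)=o(t)$, and we add them to $f_t(\rho^b\zeta^b)$. The resulting function has a critical point within $O(\Lambda/t)$ of each $\zeta_\omega$, and also the conjugate critical points. Write the critical value as $f_t(w_t)+\Lambda\Gamma_\omega(v)$. Then
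$$\Gamma_\omega(v)=v_1u_\omega+\beta u_\omega^2+O(\rho+\Lambda/t).$$
This holds for $v$ in a complex neighbourhood as well, and $\Gamma_\omega$ is analytic there. So the derivatives of $\Gamma_\omega$ also converge. We obtain
\begin{equation}\label{saddles}
L=\frac{\sigma_tE}{b\rho^s}\re\Bigl(e^{i\Phi}\sum_\omega(\zeta_\omega^{-s}+o(1))e^{\Lambda\Gamma_\omega(v)}\Bigr).
\end{equation}
Consider the point with $\alpha=0$, $v_1=\xi$ and all other coordinates zero, where $\xi$ is a large constant. At this point the limit of $\re\Gamma_\omega$ is maximal exactly for $\omega_\pm$. The limit of $\Gamma_+-\Gamma_-$ is purely imaginary there, and its derivatives in $v_1$ and $\alpha$ are
$$2i\sin(\pi/b)\qquad\mbox{and}\qquad-2\xi\sin(\pi/b)-4\beta\sin(2\pi/b).$$
These are linearly independent over $\R$. Let $c_\pm$ be the values of $\zeta_\pm^{-s}$ at $\alpha=0$. Since $\Lambda\to\infty$, the inverse function theorem gives points $v^*$ tending to our point with $c_+e^{\Lambda\Gamma_+(v^*)}=-c_-e^{\Lambda\Gamma_-(v^*)}$. Let $\theta$ be the argument of this number, and divide the sum in (\ref{saddles}) by the number. For bounded $\eta$ the quotient tends to $H=e^{l_+(\eta)}-e^{l_-(\eta)}$, where $l_\pm$ are the limiting differentials of $\Gamma_\pm$. This $H$ has the required properties.

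\section{Equidistribution of the dual distribution}

In this section $\mu$ is any probability measure which agrees with $\gamma$ on polynomials of degree at most $2t$. Let $v^*$ converge to a point of $\Omega$, and put $\eta=\Lambda(v-v^*)$ and $v_0^*=\cos\varphi^*$. Let $\mathcal O\subset\R^d$ be a bounded open set such that $v$ stays in a compact subset of $\Omega$ for $\eta\in\mathcal O$. On $\mathcal O$ the function $\Lambda(\varphi-\varphi^*)$ converges to a smooth function $\psi(\eta_0)$ with nonzero derivative. We begin with two estimates for $\gamma$.

{\bf Proposition 4.1.} {\em (a) In a bounded range of $v$, the values of $(Y_S)_S$ are exactly the points of a coset of a fixed lattice of rank $d$. The $\gamma$-probability of such a value, given $|T|$, is
$$(c+o(1))\,n^{-(d-1)/2}e^{-\Lambda J(v)},$$
where $J(v)\to|v'|^2/2$ with all derivatives, uniformly on bounded sets.

(b) If $m\geq\Lambda$ is even and $k+m\leq t$, then $\E_\gamma\bigl[\hK_k^2|v-v^*|^m\bigr]\leq(C_0\sqrt{m/\Lambda})^m$, where $C_0$ does not depend on $k$ or $m$.}

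{\bf Proof.} (a) Regard $T$ as a cyclic word over two letters, and let $n_u$ count the occurrences of a block $u$ of length $D$. Put $m_S=Y_{S-\min S}/n$. Then
$$\frac{n_u}n=\gamma(u)\Bigl(1+\sum_{\emptyset\neq S\subset\{0,\ldots,D-1\}}\frac{m_S\,y_S(u)}{a^{|S|}}\Bigr).$$
Thus the $Y_S$ are affine coordinates on the space of circulations $(n_u)$ of total $n$ in the de Bruijn graph, whose $d$ vertices are the blocks $x$ of length $D-1$. For bounded $v$ all $m_S$ tend to $0$, so all $n_u$ are positive. By the BEST theorem \cite{BEST} (compare \cite{Whittle}), a positive integer circulation comes from exactly
$$n\,\mathcal T\prod_x(n_x-1)!\Big/\prod_un_u!$$
words. Here $n_x$ counts the occurrences of $x$, and $\mathcal T$ is the number of spanning trees directed to a fixed root, a form of degree $d-1$ in the $n_u$ with positive coefficients. Divide by $\binom n{|T|}$ and apply Stirling's formula. This gives the stated probability with
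$$\Lambda J=n(\mathcal H_1-\mathcal H_D+\mathcal H_{D-1}),$$
where $\mathcal H_i$ is the entropy of the frequencies of the blocks of length $i$.

The bracket is analytic in the $m_S$ near $0$. Its Taylor series starts with $\frac12\sum m_S^2/a^{|S|}$, summed over the shapes with $|S|\geq2$. It is nonnegative, and it vanishes on the product distributions $m_S=(A/n)^{|S|}$. Hence it is a quadratic form in the differences $m_S-(A/n)^{|S|}$, with analytic coefficients. Since $\sqrt n(A/n)^2/\ell=O(t/(\ell\sqrt n))=O(\rho^{b-1})$, the function $J$ has the stated limit on bounded complex sets, and so do its derivatives.

(b) Given $|T|$, the set $T$ is the image of a fixed set under a random permutation. For $|S|\geq2$ the conditional mean of $Y_S$ is $O(A^2/n+1)=O(\sqrt n(1+v_0^2))$. A transposition changes $Y_S$ by $O(1)$. By Azuma's inequality, a deviation $x$ from the mean has probability at most $2e^{-cx^2/n}$. So the conditional mean of $|v-v^*|^m$ is at most $(C\sqrt{m/\Lambda}+C(1+v_0^2))^m$. By (\ref{rec}), $\E_\gamma[\hK_k^2(1+v_0^2)^m]\leq C^m$. The assertion follows.

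Fix $\varepsilon>0$ with $12C_0\sqrt\varepsilon\leq1/2$, and put
$$U(v)=\Lambda\bigl(J(v^*)+\nabla J(v^*)\cdot(v-v^*)-\varepsilon|v-v^*|^2\bigr).$$
We compare $\mu$ with $\gamma$ by sandwiching polynomials, a standard device for distributions with bounded independence, see \cite{Bazzi}.

{\bf Proposition 4.2.} {\em Let $\Theta\in C_c^\infty(\mathcal O)$, let $M$ be a large integer, and put $m=2\lceil M\Lambda\rceil$ and $k=t-Dm/2$. For $k',k''\in\{k-1,k\}$,
$$\limsup\ \ell^{d+1}\Bigl|(\E_\mu-\E_\gamma)\bigl[\hK_{k'}\hK_{k''}e^{U}\Theta(\eta)\bigr]\Bigr|\leq CM^{-3},$$
where $C$ may depend on $\Theta$ but not on $M$.}

{\bf Proof.} Let $f$ be bounded on $\R^d$ and entire, with $|f(\eta)|\leq C\exp(M^{1/4}|\eta|)$. Put $G(v)=e^{U(v)}f(\eta)$. For large $M$ we have $|G|\leq Ce^m$, both on $\R^d$ and on the complex ball of radius $\sqrt{M/\varepsilon}$ around $v^*$. Let $P_f$ be the Taylor polynomial of $G$ at $v^*$ of degree $m-1$, and let $\delta=\sqrt{\varepsilon/M}\,|v-v^*|$. Its homogeneous part of degree $i$, like every later term of the Taylor series, is at most $Ce^m\delta^i$. We sum the tail of the series if $\delta\leq1/2$, and bound $G$ and $P_f$ separately otherwise. This gives
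\begin{equation}\label{taylor}
|G-P_f|\leq C(6\delta)^m\quad\mbox{on }\R^d .
\end{equation}

Let $\chi_0$ be the convolution of $(1+|\eta|)^{-d-1}$ with a nonzero, nonnegative Schwartz function whose Fourier transform has compact support. Then $\chi_0\asymp(1+|\eta|)^{-d-1}$. Let $\Theta_M$ be obtained from $\Theta$ by smoothly cutting off its Fourier transform between the radii $M^{1/4}/2$ and $M^{1/4}$. As $\Theta$ is a Schwartz function, $|\Theta-\Theta_M|\leq C_1M^{-3}\chi_0$. Apply (\ref{taylor}) to $f=\Theta_M$ and to $f=\chi_0$. With $P=P_{\Theta_M}$ and $R=C_1M^{-3}P_{\chi_0}+C(6\delta)^m$ we obtain, on all of $\R^d$,
$$|e^U\Theta-P|\leq R\leq C_1M^{-3}e^U\chi_0+C(6\delta)^m .$$
Both $P$ and $R$ have degree at most $m$ in $v$, hence at most $Dm=2t-2k$ in the $y_i$. So $\mu$ and $\gamma$ agree on $\hK_{k'}\hK_{k''}P$ and on $(\hK_k^2+\hK_{k-1}^2)R$. The difference to be estimated is therefore at most $2\E_\gamma[(\hK_k^2+\hK_{k-1}^2)R]$.

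By Proposition 4.1(b) and $m\leq4M\Lambda$,
$$\ell^{d+1}\E_\gamma[\hK_{k'}^2(6\delta)^m]\leq\ell^{d+1}2^{-m}=O(2^{-M}).$$
It remains to bound $\limsup\ell^{d+1}\E_\gamma[\hK_{k'}^2e^U\chi_0(\eta)]$ independently of $M$. The limit of $J$ is convex, so on each bounded set we eventually have $U-\Lambda J\leq-\varepsilon\Lambda|v-v^*|^2/2$. We distinguish three regions.

In a small fixed ball around $v^*$ we have $\hK_{k'}^2\leq2E^2$. By Propositions 3.1(b) and 4.1(a), each value of $\eta$ there contributes at most $C\Delta\chi_0(\eta)$, where
$$\Delta=\ell^{d+1}(nt)^{-1/2}n^{-(d-1)/2}.$$
Up to a constant factor, $\Delta$ is the covolume of the lattice of values of $\eta$, and the diameter of its cells tends to $0$. So the total is $O(\int\chi_0)$.

Outside a large fixed ball $e^U\leq e^{-\Lambda}$. Between the two balls there are $O((\ell\sqrt n)^{d-1})$ values of $v$ for each $|T|$. They contribute $O(\ell^{d-1}e^{-c\Lambda})$ to the conditional mean of $e^U$. Since $\E_\gamma\hK_{k'}^2=1$, these two regions contribute $O(\ell^{2d}e^{-c\Lambda})=O(1)$.

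{\bf Theorem 4.1.} {\em Let $\theta$ be any sequence of real numbers. Let $\nu_n$ be the image of the measure $\ell^{d+1}e^UE^2\mu$, restricted to $\eta\in\mathcal O$, under
$$T\longmapsto(\eta,\phi)\in\mathcal O\times\R/2\pi\Z,\qquad\phi=\Phi+\theta .$$
A subsequence of $\nu_n$ converges vaguely to a measure $\nu$ with the following properties.

(a) The projection of $\nu$ to $\mathcal O$ has a smooth positive density.

(b) For each $\Theta\in C_c^\infty(\mathcal O)$, as the integer $M$ tends to infinity,
$$\int\Theta(\eta)\,e^{2i\phi}\,e^{2iDM\psi(\eta_0)}\,d\nu=O(M^{-3}).$$}

{\bf Proof.} Define $\nu_n'$ in the same way from $\gamma$. By Propositions 3.1(b) and 4.1(a), it gives each value of $\eta$ the mass $(c+o(1))\Delta e^{U-\Lambda J}/\sin\varphi$. On $\mathcal O$ the function $U-\Lambda J$ tends to $0$ if $\ell\to\infty$, and to $-|\eta'|^2/2-\varepsilon|\eta|^2$ if $\ell=1$. Also $\varphi$ tends to a smooth function $\varphi_\infty$ of $\eta$. The phase $\Phi$ changes by $O(\sqrt{t/n})=o(1)$ across a lattice cell, while
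$$d\Phi/d\eta_0=(2+o(1))(t/\Lambda)\sin\varphi_\infty\longrightarrow\infty .$$
Hence $\nu_n'$ converges to the product of a measure with a smooth positive density on $\mathcal O$ and the uniform measure on the circle.

Fix $M$, and take $k$ as in Proposition 4.2. By Proposition 3.1(c),
$$Q=\frac{\hK_{k-1}-e^{-i\varphi_\infty}\hK_k}{i\sin\varphi_\infty}=E(e^{i\Phi_k}+o(1)),\qquad \Phi_k=\Phi+DM\psi+\theta_k+o(1).$$
Both $|Q|^2\Theta$ and $Q^2\Theta$ are sums of products $\hK_{k'}\hK_{k''}$ times test functions which do not depend on $n$ or $M$. So Proposition 4.2 applies to them.

For $|Q|^2\Theta$ with $\Theta\geq0$, it shows that $\int\Theta\,d\nu_n$ is bounded and differs from $\int\Theta\,d\nu_n'$ by at most $CM^{-3}+o(1)$. Thus a limit $\nu$ exists along a subsequence, and (a) holds since $M$ is arbitrary. For $Q^2\Theta$ it gives (b), because the corresponding integral against $\nu_n'$ tends to $0$.

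\section{Perfect $b$-symbol metric codes of large radius}

{\bf Theorem 5.1.} {\em For every prime power $q$, every $b\geq2$ and every $K>0$ there is an $r_0$ with the following property. If $\C\subset\F_q^n$ is an $r$-perfect $b$-symbol metric code and $r\geq r_0$, then $b$ divides $r$ and $n\geq Kr^{b+1}$.}

{\bf Proof.} Otherwise there is a sequence of counterexamples with $r\to\infty$. We may assume that $s$ is constant and that $\lambda$ has a limit in $[0,\infty]$. By Propositions 2.2 and 2.3, the results of Sections 3 and 4 apply. The set $T=\emptyset$ has $v_0\to\infty$, so the measures $\nu_n$ are carried by zeros of $L$. By (\ref{scales}) it suffices to prove that $\lambda\to0$ and $s=0$.

{\em Suppose that the limit of $\lambda$ is not $0$.} Take $v^*$, $\theta$, $\mathcal O$ and $H$ from Theorem 3.2. Shrink $\mathcal O$ so that Theorem 4.1 applies and $H$ vanishes in $\mathcal O$ only where $\eta_0=\eta_1=0$. The measure $\nu$ is supported on $\re(e^{i\phi}H)=0$. By Theorem 4.1(a), $e^{2i\phi}=-\overline H/H$ almost everywhere.

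We use $X=(\psi,\eta_1)$ as coordinates in place of $(\eta_0,\eta_1)$. Choose $\Theta$ in Theorem 4.1(b) so that it cancels the density and the Jacobian, and integrate out the other coordinates. We obtain
\begin{equation}\label{decay}
\int_{\R^2}\chi(X)\,\frac{\overline{H(X)}}{H(X)}\,e^{i\kappa\psi}\,dX=O(\kappa^{-3}),\qquad\kappa=2DM\to\infty,
\end{equation}
where $\chi$ is smooth, has small support and equals $1$ near $0$.

Let $H_0$ be the linear part of $H$. The derivatives of order $j$ of $\overline H/H-\overline H_0/H_0$ are $O(|X|^{1-j})$. Split this difference by a smooth dyadic partition of unity. After four integrations by parts, the piece at $|X|\asymp2^{-i}$ contributes $O(2^{-3i}\min\{1,(\kappa2^{-i})^{-4}\})$. The sum over $i$ is $O(\kappa^{-3})$. So (\ref{decay}) holds with $H_0$ in place of $H$.

Since the zero is nondegenerate, $H_0=x+iy$ in suitable real linear coordinates. Away from the origin, the Fourier transform of $(x-iy)/(x+iy)$ is a nonzero multiple of $(\xi_1-i\xi_2)^2/|\xi|^4$, see \cite[Chapter III, Theorem 5]{Stein}. The transform of $(1-\chi)\overline H_0/H_0$ decreases rapidly at infinity, because the derivatives of order at least three of this function are integrable. Hence the integral with $H_0$ has modulus $(c+o(1))\kappa^{-2}$ with $c>0$. This is a contradiction, and therefore $\lambda\to0$.

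{\em Suppose that $s\geq1$.} Now $\ell=1$. Take $v^*=0$ and $\theta=0$, so that $\eta=v$. For a large constant $R_0$ let $\mathcal B=\{|v_0|\leq0.9,\ |v'|\leq R_0\}$, and let $\mathcal O$ be a slightly larger open set. By Theorem 3.1, $\nu$ is supported on $h_s(v_1)\cos(\phi+s\varphi)=0$. The polynomial $h_s$ is nonzero, so $\cos(\phi+s\varphi)=0$ almost everywhere by Theorem 4.1(a). Proposition 3.1(a) with $g(\tau)=\tau^s$ gives $\hK_{t-s}=E(\cos(\Phi+s\varphi)+o(1))$. As $U$ is bounded on $\mathcal B$, along a subsequence
\begin{equation}\label{null}
\E_\mu\bigl[\hK_{t-s}^2\,{\bf 1}_{\mathcal B}(v)\bigr]\longrightarrow0 .
\end{equation}

On the other hand $\hK_{t-s}^2v_0^2$ has degree at most $2t$, because $s\geq1$. By (\ref{rec}),
$$\E_\mu\hK_{t-s}^2=1,\qquad\E_\mu[\hK_{t-s}^2v_0^2]=\tfrac12+o(1).$$
So the measure $\hK_{t-s}^2\mu$ eventually gives mass at least $1/3$ to $|v_0|\leq0.9$. In this range (\ref{rec}) also gives $\hK_{t-s}^2\leq C(\hK_k^2+\hK_{k-1}^2)$, where $k=t-D$. The polynomial $(\hK_k^2+\hK_{k-1}^2)|v'|^2$ has degree at most $2t$, so its $\mu$-mean is bounded by Proposition 4.1(b). Hence the left side of (\ref{null}) is at least $1/3-C/R_0^2$. For large $R_0$ this is a contradiction.

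This proof uses only the additive group of $\F_q$. Thus Theorem 5.1 also holds over an alphabet of any size $q\geq2$. Theorems 2.1 and 5.1 give the following result at once.

{\bf Corollary 5.1.} {\em For fixed $\F_q$ and $b\geq2$, only finitely many perfect $b$-symbol metric codes have a radius $r>b$ not divisible by $b$. In particular only finitely many perfect symbol-pair codes over $\F_q$ have odd radius at least $3$.}

{\bf Corollary 5.2.} {\em Fix $\F_q$ and $b\geq2$.

(a) As $r\to\infty$, the disjoint Hamming balls of radius $\lfloor r/b\rfloor$ around the codewords of an $r$-perfect code cover a fraction $1-o(1)$ of $\F_q^n$.

(b) The number of lengths $n\leq X$ which admit a perfect $b$-symbol metric code of some radius $r>b$ is $O(X^{2/(b+1)}\log X)$.}

{\bf Proof.} Part (a) follows from Theorem 5.1 and Proposition 2.1. In (b), apart from finitely many codes, $r=bt$ with $t\leq X^{1/(b+1)}$, and $V(n,r)=p^j$ with $j=O(t\log X)$. By (\ref{vol}), $V(n,r)$ is strictly increasing in $n$. So the pair $(t,j)$ determines $n$.

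A constacyclic code is an ideal of $\F_q[x]/(x^n-c_0)$, where $c_0\neq0$. It is cyclic if $c_0=1$. For these codes the large multiples of $b$ can also be excluded.

{\bf Theorem 5.2.} {\em For fixed $\F_q$ and $b\geq2$, only finitely many constacyclic codes over $\F_q$ are perfect of radius $r>b$ in the $b$-symbol metric.}

{\bf Proof.} Otherwise, by Theorems 2.1 and 5.1, there is a sequence of such codes with $r=bt\to\infty$ and $\lambda\to0$. We may assume that $p$ divides all or none of the lengths.

First let $p\nmid n$. The map $f(x)\mapsto f(x)^q=f(x^q)$ is a linear bijection of $\C$ which multiplies supports by $q$. By (\ref{dual}), $\mu$ is invariant under $T\mapsto T'=q^{-1}T$. Hence $L(T)=L(T')=0$ for every nonempty $T$ in the support of $\mu$.

We have $Y_S(T')=Y_{qS}(T)$, and $qS$ is a shape whenever $S$ is a shape contained in $\{0,\ldots,5b-1\}$. So if $v(T)$ lies in a compact subset of $\Omega$, then Theorem 3.1 applies to both $T$ and $T'$, with the same $K_t$, $E$, $\Phi$ and $\varphi$. The equation $L(T)=0$ gives $\cos\Phi\to0$. The equation $L(T)=L(T')$ then gives
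$$\bigl(h_b(v_{\{0,1\}})-h_b(v_{\{0,q\}})\bigr)\sin((b+1)\varphi)\longrightarrow0 .$$
Apply Theorem 4.1 with $v^*=0$. The projection of $\nu$ is supported on the zero set of this function. That set has Lebesgue measure zero, contrary to Theorem 4.1(a).

Now let $n=pn'$. We use two standard properties of repeated-root codes, compare \cite{CMSS}. Write $x^n-c_0=f^p$ with $f=x^{n'}-c_1$. Let $g$ be the generator polynomial of $\C$, and put
$$g_1=\gcd(g,f),\qquad g_2=g/\gcd(g,f^{p-1}).$$
Both divide $f$, and $g_1g_2$ divides $g$. Let $u$ be a nonzero polynomial of degree less than $n'$. If $g_1\mid u$, then $u^p$ is a codeword of $\C$ with the same Hamming weight as $u$. If $g_2\mid u$, then $uf^{p-1}$ is a nonzero codeword of at most $p$ times that weight. Since $d_H(\C)>2t$, the codes of length $n'$ generated by $g_1$ and $g_2$ correct $t$ and $t'=\lfloor t/p\rfloor$ errors respectively. Proposition 2.1 and the sphere-packing bound in the Hamming metric give
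$$(1+o(1))\binom nta^t=q^{\deg g}\geq q^{\deg g_1}q^{\deg g_2}\geq\binom{n'}ta^t\binom{n'}{t'} .$$
Therefore $(n'/t')^{t'}\leq\binom{n'}{t'}\leq2(2p)^t$ for large $t$. This is impossible, since $n/t\to\infty$.

\section{Conclusion}

For a fixed field and fixed $b\geq2$, we have excluded all sufficiently large radii not divisible by $b$, at every length and without assuming linearity. Among cyclic and constacyclic codes, only finitely many are perfect of radius greater than $b$.

Two questions remain. Our proof works with limits and gives no value of $r_0$, so it would be useful to make it explicit and to settle the small radii. For general codes the case $r=bt$ with $n/t^{b+1}\to\infty$ is open. By Corollary 5.2(a) and Theorem 2.1, an infinite family of perfect codes of radius greater than $b$ would give $t$-error-correcting codes in the Hamming metric with $t\to\infty$, $n/t^{b+1}\to\infty$ and packing density tending to $1$. A proof that such codes do not exist would show that only finitely many perfect $b$-symbol metric codes over $\F_q$ have radius greater than $b$.

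\end{document}
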